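\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,enumitem,geometry}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{notation}{Notation}

\newcommand{\sA}{\mathcal{A}_U}
\newcommand{\sB}{\mathcal{B}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rw}{R_n^{\mathrm{w}}}

\title{\Large Cotype and Minimax Rates for Nonparametric Regression with
Measurement Error in Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study pointwise estimation of an $\alpha$-H\"older regression function
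whose predictor lies in a separable Banach space and is observed with additive
error of known law. Guha Niyogi and Dey recently bounded the error of an
inverse-weighted estimator, assuming that suitable weights are given. For
Gaussian error we construct such weights without knowing the design
distribution, using only a small-ball bound such as
$\bbP(\|X-x\|\le r)\ge\exp(-c_0r^{-\gamma})$. We prove that the minimax risk
decays at least as a power of $\log n$ for every Gaussian error if and only if
the space has finite cotype. Otherwise it can tend to zero arbitrarily slowly.
The minimax rate is exactly $(\log n)^{-\alpha/(2+2\gamma)}$ for every nonzero
Gaussian error in a Hilbert space or in $L^p$, $1\le p\le2$, and for Brownian
error in $C[0,1]$. The lower bounds persist when the design is known. For any
error with a nonvanishing characteristic functional, we also give a strongly
consistent estimator that needs neither oracle weights nor a source condition.
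\end{abstract}

\noindent\textbf{Keywords:} cotype; errors in variables; inverse weights;
minimax rates; small-ball probabilities

\section{Introduction}

A kernel estimator of $m(x)=\E\{Y\mid X=x\}$ averages the responses whose
predictors are close to $x$. When only $W=X+U$ is recorded, those predictors
cannot be located, and the weights must be corrected for the error $U$. On the
real line the correction is a deconvoluting kernel \citep{SC1990}. For Gaussian
error and a smooth design density, \citet{FT1993} showed that the resulting
logarithmic rates are optimal.

For a functional predictor, small-ball probabilities take the place of the
design density. They already force slow rates without measurement error; see
\citet{FV2006} and \citet{Mas2012}. Less is known under contamination.
\citet{FZF2019} presmooth curves that are observed with noise on a fine grid.
\citet{DM2021} consider curves corrupted by a Wiener process of fixed size, and
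estimate the Wiener density of the corrupted curves.

The closest work is that of \citet{GD2026}, who allow an arbitrary separable
Banach space. They seek a weight $L$ for which $\E\{L(W)\mid X\}$ approximates
a kernel weight. Their main result, Theorem~3.2, bounds the pointwise error by
a smoothing bias, an inversion residual and a variance term. The last two terms
tend to zero by hypothesis (their Assumptions (A4) and (A5)). For Gaussian
error, their means of verifying these hypotheses is a Tikhonov weight that
depends on the unknown law of $X$, under a source condition that fails even for
scalar normal $X$ and $U$ (Remark~\ref{rem:source}). It thus remains to decide
whether good weights can be built from the error law, what rates they give,
whether these rates are optimal, and whether the geometry of the space matters.

We address these questions for Gaussian error. Finite cotype turns out to be
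necessary and sufficient for a rate that is a power of $\log n$ to hold for all
Gaussian errors. In several standard settings we find the exact minimax rate.
To our knowledge, these are the first minimax rates for this problem in
infinite dimensions. The main new tool is a dimension-free inequality showing
that powers of a Gaussian average can again be approximated by Gaussian
averages, with little loss in the noise level.

Section~\ref{sec:method} describes the model and the estimator, and
Section~\ref{sec:results} states the assumptions and the main theorems.
Section~\ref{sec:weights} constructs the weights and treats non-Gaussian
errors. Section~\ref{sec:disc} discusses what remains open. All proofs are in
the Appendix.

\section{Methodology}\label{sec:method}

Let $(\sB,\|\cdot\|)$ be a real separable Banach space and fix $x\in\sB$. We
observe $n$ independent copies $(Y_i,W_i)$ of $(Y,W)$, where
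\[
\E\{Y\mid X\}=m(X),\qquad W=X+U,
\]
and $U$ is independent of $(X,Y)$ with known law $P_U$. For a bounded Borel
function $L$ on $\sB$, put $(\sA L)(z)=\E L(z+U)$. By independence,
\begin{equation}\label{eq:ident}
\E L(W)=\E(\sA L)(X),\qquad \E\{YL(W)\}=\E\{m(X)(\sA L)(X)\}.
\end{equation}
We use the ratio estimator of \citet{GD2026}, truncated at a bound $M$ on $|m|$:
\begin{equation}\label{eq:est}
\widehat m_L=\left[\frac{\sum_iY_iL(W_i)}{\sum_iL(W_i)}\right]_M,
\qquad [y]_M=\max\{-M,\min(y,M)\}.
\end{equation}
A ratio with zero denominator is read as zero. We do not fix a compactly
supported kernel in advance. Instead, the kernel is chosen so that it can be
inverted at moderate cost.

\begin{notation}
The space $\sB$ has \emph{cotype} $q\in[2,\infty)$ if there is a constant $C_q$
such that
\[
\Big(\sum_l\|z_l\|^q\Big)^{1/q}\le C_q\,\E\Big\|\sum_l\epsilon_lz_l\Big\|
\]
for all finite families $(z_l)$ in $\sB$, where the $\epsilon_l$ are
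independent random signs. Let $q_\sB$ be the infimum of such $q$, with
$q_\sB=\infty$ if there is none. For $L^p[0,1]$ with $p<\infty$ we have
$q_\sB=\max(p,2)$, and for $C[0,1]$ we have $q_\sB=\infty$; see
\citet[Chapter~9]{LT1991}.
\end{notation}

\begin{notation}
The symbols $g_j$ denote independent standard normal variables. Every centered
Gaussian element of $\sB$ has the law of an almost surely convergent series
\begin{equation}\label{eq:series}
U=\sum_{j\ge1}g_je_j,\qquad e_j\in\sB
\end{equation}
\citep[Section~3.5]{Bog1998}. Any such representation may be used below.
Positive constants $c,C$ may change from line to line. They do not depend on
$n$ or on the particular law of $(X,Y)$ in the class considered.
\end{notation}

\section{Results}\label{sec:results}

Fix $\alpha\in(0,1]$ and $L_m,M>0$. Fix also a continuous nonincreasing
function $\psi:(0,1]\to[3,\infty)$ with $\log(1/r)=O\{\psi(r)\}$ as
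$r\downarrow0$. Let $\mathcal P$ be the class of models satisfying the
following conditions.
\begin{enumerate}[label=(C\arabic*)]
\item\label{c:m} $\E Y^2\le M^2$, and for all $z\in\sB$ we have $|m(z)|\le M$
and $|m(z)-m(x)|\le L_m\|z-x\|^\alpha$.
\item\label{c:ball} $\bbP(\|X-x\|\le r)\ge e^{-\psi(r)}$ for $0<r\le1$.
\end{enumerate}

Up to the values of the constants, \ref{c:m} consists of the moment and
smoothness assumptions of \citet{GD2026}. Condition~\ref{c:ball} quantifies
their requirement that the design has mass near $x$. Nothing else is assumed
about $X$. In particular, it need not have moments, lie in a given compact set,
or belong to the Cameron--Martin space of the error. Define
\[
R_n=\inf_{\widehat m}\sup_{\mathcal P}\E|\widehat m-m(x)|,\qquad
\Rw=\inf_{L}\sup_{\mathcal P}\E|\widehat m_L-m(x)|.
\]
The first infimum is over all estimators and the second over bounded Borel
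weights, so $R_n\le\Rw$. In $\Rw$ a single weight must serve the whole class,
and hence it cannot depend on $P_X$.

We start with a finite-sample form of the error decomposition of
\citet{GD2026} that allows kernels with tails.

\begin{lemma}\label{lem:risk}
Assume \ref{c:m}, and let $P_U$ be arbitrary. Let $K\ge0$ and $L$ be bounded
Borel functions with $D=\E K(X)>0$. For every $h>0$,
\[
\E|\widehat m_L-m(x)|\le2L_mh^\alpha+\frac{8M}{D}
\Big\{\sup_{\|z-x\|>h}K(z)+\|\sA L-K\|_\infty
+\frac{\|L\|_\infty}{\sqrt n}\Big\}.
\]
\end{lemma}

Since $D$ may be exponentially small, the kernel must be localized, and then
inverted, to exponential accuracy. Our first theorem shows that the cost of
doing so is governed by cotype.

\begin{theorem}[Cotype dichotomy]\label{thm:cotype}
Suppose that $\psi(r)\le c_0r^{-\gamma}$ on $(0,1]$ for some $c_0,\gamma>0$.
\begin{enumerate}[label=(\roman*)]
\item If $\sB$ has cotype $q<\infty$, then for every centered Gaussian $U$ and
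all large $n$,
\[
\Rw\le C(\log n)^{-\alpha/\{2Q\log_2(5Q)\}},\qquad Q=q(1+\gamma).
\]
\item If $\dim\sB=\infty$ and $q_\sB<\infty$, there is a centered Gaussian $U$
such that, for all large $n$,
\[
R_n\ge c(\log n)^{-3\alpha/q_\sB}(\log\log n)^{-2\alpha}.
\]
\item If $q_\sB=\infty$, then $\Rw\to0$ for every centered Gaussian $U$.
However, for every sequence $a_n\to0$ there is a centered Gaussian $U$ with
$R_n\ge a_n$ for all large $n$.
\end{enumerate}
Consequently, $\sB$ has finite cotype if and only if, for every centered
Gaussian error, $R_n$ is eventually bounded by a negative power of $\log n$.
\end{theorem}

The second theorem gives exact rates. For large $n$, let $h_n$ be the unique
solution of
\begin{equation}\label{eq:hn}
\psi(h_n)/h_n=\sqrt{\log n}.
\end{equation}
Then $h_n\to0$, $\psi(h_n)\to\infty$ and $h_n\ge3/\sqrt{\log n}$.

\begin{theorem}[Exact minimax rate]\label{thm:exact}
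Let $U$ be a nonzero centered Gaussian element of $\sB$. Then
$R_n\ge ch_n^\alpha$ for all large $n$. Moreover,
\[
R_n\asymp\Rw\asymp h_n^\alpha
\]
in each of the following cases.
\begin{enumerate}[label=(\alph*)]
\item $\sB$ is isomorphic to a subspace of $L^1[0,1]$.
\item $\sB$ is arbitrary, $\sum_jj^bg_je_j$ converges almost surely, and either
$b>1/2$, or $0<b<1/2$ and $\{\psi(r)/r^2\}^{1/(2b)-1}=O\{\psi(r)\}$ as
$r\downarrow0$.
\end{enumerate}
For $\psi(r)=c_0r^{-\gamma}$ the rate is $(\log n)^{-\alpha/(2+2\gamma)}$, and
the last condition in (b) reads $b\ge(2+\gamma)/(4+4\gamma)$.
\end{theorem}

Case (a) covers separable Hilbert spaces and $L^p[0,1]$ for $1\le p\le2$, with
no condition on the covariance of the error. Some restriction is necessary: by
Theorem~\ref{thm:cotype}, the rate $(\log n)^{-\alpha/(2+2\gamma)}$ is
unattainable for some Gaussian error whenever $q_\sB>6+6\gamma$.

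\begin{example}[Brownian error in the supremum norm]
Let $\sB=C[0,1]$ and let $U$ be Brownian motion. Level $l$ of its Schauder
expansion consists of $2^l$ disjointly supported functions of height
$2^{-l/2-1}$. The corresponding block of $\sum_jj^bg_je_j$ has expected norm
$O(2^{l(b-1/2)}\sqrt{l+1})$, so the series converges for every $b<1/2$. Case
(b) therefore applies to $\psi(r)=c_0r^{-\gamma}$ for every $\gamma>0$. For
$\gamma=2$, the small-ball exponent of Wiener measure, the minimax rate is
$(\log n)^{-\alpha/6}$. Without measurement error, Lemma~\ref{lem:risk} gives
$(\log n)^{-\alpha/2}$.
\end{example}

\begin{remark}[Comparison with oracle weights]\label{rem:source}
Each lower bound uses two models with the same $P_X$ and with globally H\"older
regression functions. It therefore also bounds the worst-case risk of
procedures that are told $P_X$, including those based on Tikhonov weights.

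Corollary~4.6 of \citet{GD2026} assumes that a compactly supported kernel
weight lies in the range of $(AA^*)^\nu$, where $A$ is $\sA$ acting from
$L^2(P_W)$ to $L^2(P_X)$. If $X$ and $U$ are standard normal on $\bbR$, then
$(AA^*)^\nu$ multiplies the $l$th Hermite polynomial by $2^{-\nu l}$. By
Mehler's formula, its range consists of real-analytic functions. It thus
contains no nonzero function of compact support. Our theorems use no such
condition.
\end{remark}

\section{Inverse weights and further developments}\label{sec:weights}

From now on we translate so that $x=0$. Except in Section~\ref{sec:general},
$U$ is centered Gaussian.

\subsection{A dual criterion for stable inversion}

\begin{notation}
For $v>0$, let $\sE_v$ be the set of functions $z\mapsto\E f(z+\sqrt v\,U)$,
where $f:\sB\to[-1,1]$ is Borel. These sets are convex and symmetric, and they
decrease as $v$ increases. Let $\Lambda$ range over the linear functionals of
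norm at most one on $\ell^\infty(\sB)$, the bounded functions on $\sB$ with the
supremum norm. Put $\delta_\Lambda=\sup_{F\in\sE_1}|\Lambda F|$. For $C_0\ge1$
and $0<\theta\le1$, we call a bounded function $K$
\emph{$(C_0,\theta)$-stable} if $|\Lambda K|\le C_0\delta_\Lambda^\theta$ for
every $\Lambda$.
\end{notation}

\begin{lemma}\label{lem:dual}
If $K$ is $(C_0,\theta)$-stable and $0<\eta\le1$, there is a Borel function $L$
with $\|\sA L-K\|_\infty\le2\eta$ and $\|L\|_\infty\le(C_0/\eta)^{1/\theta}$.
\end{lemma}

We verify stability with the three-lines theorem. The strategy of obtaining
weights by duality and bounding the dual problem by complex analysis comes from
work on population recovery \citep{MS2013,PSW2017,DOS2017}.

\subsection{Weights in spaces of finite cotype}

To localize at the origin, we raise a function that peaks there to a high power
$k$. Splitting one Gaussian observation into $k$ independent noisier ones shows
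that $F^k\in\sE_1$ whenever $F\in\sE_k$. But functions in $\sE_k$ are smoothed
at scale $\sqrt k$, which cancels the gain from taking the power. The next
result replaces the noise level $k$ by an arbitrarily small power of $k$.

\begin{proposition}\label{prop:power}
Let $0<s\le1$ and let $j\ge1$ be an integer. In every separable Banach space,
if $F\in\sE_{(1+s)^j}$, then $F^{2^j}$ is $(1,(2s/\pi)^j)$-stable.
\end{proposition}

Cotype supplies the peak. The probabilistic step in the proof is a finite
version of the link between cotype and integrability of L\'evy measures found
by \citet{AG1978}.

\begin{proposition}\label{prop:peak}
If $\sB$ has cotype $q<\infty$, there are $c_1>0$ and $F\in\sE_1$ with values
in $[1/2,1]$ such that
\[
e^{-\|z\|}\le F(z)/F(0)\le\exp\{-c_1\min(\|z\|,1)^q\},\qquad z\in\sB.
\]
\end{proposition}

\subsection{Weights attaining the exact rate}

In subspaces of $L^1$ we obtain explicit exact inverses. They are analogues of
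the kernels of \citet{SC1990}, with the integral over frequencies replaced by
an expectation over a random linear functional.

\begin{proposition}\label{prop:L1}
Let $\sB$ be isomorphic to a subspace of $L^1[0,1]$. There are constants $a,R$
and a continuous $F:\sB\to[-1,1]$ with the following properties. First,
$F(z)\ge e^{-2}$ for $\|z\|\le1$ and $|F(z)|\le e^{-3}$ for $\|z\|\ge a$.
Second, for every integer $k\ge1$ and every $h>0$, there is a continuous $L$
with
\[
\sA L=F(\cdot/h)^k,\qquad\|L\|_\infty\le\exp\{k^2R^2/(2h^2)\}.
\]
\end{proposition}

In a general space we instead reduce the noise in finitely many directions of
\eqref{eq:series}.

\begin{proposition}\label{prop:heat}
Let $0<\tau\le1$ and $\tau_1,\dots,\tau_d>0$, and put
\[
V=\sum_{j\le d}(\tau_j^2+\tau^2)^{1/2}g_je_j+\sum_{j>d}g_je_j .
\]
For Borel $f:\sB\to[0,1]$, the function $K(z)=\E f(z+V)$ is
$(C_0,2\tau^2/\pi)$-stable, where
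$C_0=\exp(\frac12\sum_{j\le d}\tau^2/\tau_j^2)$.
\end{proposition}

\subsection{General error distributions}\label{sec:general}

Consistency does not require Gaussian error. Under the condition that
\citet{GD2026} use to prove that $A$ has dense range, no assumption on inverse
weights is needed if \eqref{eq:est} is replaced by a minimum-distance
estimator.

\begin{proposition}\label{prop:general}
Suppose that $\E e^{i\ell(U)}\ne0$ for all $\ell\in\sB^*$. There is an
estimator, depending only on the data, $x$ and $P_U$, that converges almost
surely to $m(x)$ whenever $\E Y^2<\infty$, $x$ is in the support of $P_X$, and
$m$ is continuous at $x$.
\end{proposition}

\section{Discussion}\label{sec:disc}

Without measurement error, the bound of Lemma~\ref{lem:risk} for the usual
kernel estimator involves the space only through $\psi$. With Gaussian error,
geometry has a separate effect. For the same $\psi(r)=c_0r^{-\gamma}$, every
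nonzero Gaussian error in $L^2[0,1]$ gives the rate
$(\log n)^{-\alpha/(2+2\gamma)}$, whereas Gaussian errors in $C[0,1]$ can give
arbitrarily slow rates.

Three questions remain open. First, for fixed $\gamma$ and large $q_\sB$,
Theorem~\ref{thm:cotype} places the exponent for the worst Gaussian error
between constant multiples of $\alpha/(q_\sB\log q_\sB)$ and $\alpha/q_\sB$. We
have not determined its exact value. Second, the weights from
Lemma~\ref{lem:dual} involve only known quantities, but they are obtained by a
separation argument, and we give no efficient algorithm for them. Third, our
weights do not depend on $\alpha$ or $L_m$, but their tuning uses $\psi$, and
we have not studied adaptation to it.

\section*{Appendix}

We use one fact from complex analysis. Suppose that $\Psi$ is analytic on
$\{\operatorname{Re}\zeta>0\}$, that $|\Psi|\le1$ there, and that
$|\Psi|\le\delta\le1$ on $[1,\infty)$. Then
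\begin{equation}\label{eq:three}
|\Psi(s)|\le\delta^{(2/\pi)\arcsin s}\le\delta^{2s/\pi},\qquad0<s\le1.
\end{equation}
Indeed, the sine maps the strip $\varepsilon\le\operatorname{Re}w\le\pi/2$ into
the half-plane, and its right edge onto $[1,\infty)$. Apply the three-lines
theorem to $\Psi(\sin w)$ and let $\varepsilon\downarrow0$. Each functional
$\Lambda$ is extended complex-linearly to bounded complex functions. The
extension still has norm at most one, since
$|\Lambda G|=\Lambda\{\operatorname{Re}(e^{it}G)\}$ for a suitable real $t$.

\begin{proof}[Proof of Lemma~\ref{lem:risk}]
Let $t_1,t_2,t_3$ be the three terms in braces. Put
$\widehat D=n^{-1}\sum_iL(W_i)$ and
$\widehat Z=n^{-1}\sum_i\{Y_i-m(x)\}L(W_i)$. By \eqref{eq:ident}, \ref{c:m} and
the bound of a mean absolute deviation by the standard deviation,
\[
\E|\widehat D-D|\le t_2+t_3,\qquad
\E|\widehat Z|\le L_mh^\alpha D+2M(t_1+t_2+t_3).
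\]
If $\widehat D\ge D/2$, the error is at most $2|\widehat Z|/D$. Otherwise it is
at most $2M\le4M|\widehat D-D|/D$. Add these bounds and take expectations.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
Put $N=(C_0/\eta)^{1/\theta}$. By the Hahn--Banach theorem, the distance from
$K$ to the convex set $N\sE_1$ equals
\[
\sup_\Lambda(\Lambda K-N\delta_\Lambda)
\le\sup_{\delta\ge0}\{\eta(N\delta)^\theta-N\delta\}\le\eta .
\]
The last step follows by treating $N\delta\le1$ and $N\delta>1$ separately.
Finally, $N\sE_1=\{\sA L:\|L\|_\infty\le N\}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:power}]
Fix $\Lambda$ and put $\delta(k,v)=\sup_{F\in\sE_v}|\Lambda(F^k)|\le1$. Since
$\delta(1,1)=\delta_\Lambda$, it suffices to prove, and then iterate,
\begin{equation}\label{eq:double}
\delta(2k,(1+s)v)\le\delta(k,v)^{2s/\pi}.
\end{equation}
Let $v'=(1+s)v$ and $F(z)=\E f(z+\sqrt{v'}U)$ with $|f|\le1$. Let $U'$ be an
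independent copy of $U$. For $0\le\rho<1$, define
\[
U_\pm=\sqrt{\tfrac{1+\rho}2}\,U\pm\sqrt{\tfrac{1-\rho}2}\,U',\qquad
G_\rho(z)=\E\{f(z+\sqrt{v'}U_+)f(z+\sqrt{v'}U_-)\}.
\]
Integrating first over $U'$ shows that $G_\rho\in\sE_{v'(1+\rho)/2}$. Hence
\begin{equation}\label{eq:member}
G_\rho\in\sE_v\quad\text{for }\frac{1-s}{1+s}\le\rho<1.
\end{equation}
The variables $U_+$ and $U_-$ are copies of $U$ with correlation $\rho$. The
Ornstein--Uhlenbeck operator with parameter $\rho$ multiplies the $l$th Wiener
chaos by $\rho^l$ \citep[Section~2.9]{Bog1998}. Therefore
$G_\rho(z)=\sum_{l\ge0}a_l(z)\rho^l$, where $a_l(z)$ is the squared $L^2$ norm
of the $l$th chaos component of $f(z+\sqrt{v'}U)$. In particular, $a_l\ge0$,
$\sum_la_l\le1$ and $a_0=F^2$.

This series extends $\rho\mapsto G_\rho$ to an analytic map from the open unit
disc into the unit ball of the complex Banach algebra $\ell^\infty(\sB)$. Thus
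\[
\Psi(\zeta)=\Lambda\big(G_{(\zeta-s)/(\zeta+s)}^{\,k}\big)
\]
is analytic and bounded by one on the right half-plane. By \eqref{eq:member},
$|\Psi|\le\delta(k,v)$ on $[1,\infty)$. Since $\Psi(s)=\Lambda(F^{2k})$,
\eqref{eq:three} gives \eqref{eq:double}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:peak}]
Put $w(z)=\min(\|z\|,1)^q$, and let $\sF$ be the set of even $1$-Lipschitz
functions from $\sB$ to $[0,1]$.

\emph{Step 1.} We show that there is $c>0$ such that, for every finitely
supported probability measure $\mu$,
\begin{equation}\label{eq:gap}
\delta:=\sup_{f\in\sF}\Big\{\sA f(0)-\int\sA f\,d\mu\Big\}
\ge c\,\bar w,\qquad\bar w:=\int w\,d\mu.
\end{equation}
As $\sA f$ and $w$ are even, we may assume that $\mu$ is symmetric. We may also
assume that $\bar w>0$. Let $d_{\rm BL}(\nu,\nu')$ be the supremum of
$\int f\,d(\nu-\nu')$ over all $1$-Lipschitz $f$ with values in $[0,1]$. This
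metric does not increase under convolution, and for symmetric laws even
functions $f$ suffice. Thus $\delta=d_{\rm BL}(P_U,P_U*\mu)$, and the triangle
inequality gives $d_{\rm BL}(P_U,P_U*\mu^{*k})\le k\delta$.

By Kahane's inequality \citep[Theorem~4.7]{LT1991}, the $L^2$ and $L^1$ norms
of a Rademacher sum $S$ in a Banach space are comparable up to an absolute
constant. The Paley--Zygmund inequality then gives an absolute $p_*>0$ with
$\bbP(\|S\|\ge\E\|S\|/2)\ge p_*$. Put $\varepsilon=p_*/12$, choose $r$ with
$\bbP(\|U\|>r)\le\varepsilon$, and set
\[
t=2r+1,\qquad B=\max\{8,\,2(2C_qt)^q\},\qquad k=\lfloor B/\bar w\rfloor+1 .
\]
Let $Z_1,\dots,Z_k$ have law $\mu$ and be independent of each other and of $U$.
Put $S_k=\sum_lZ_l$ and $T=\sum_lw(Z_l)$.

We have $\E T>B$ and $\operatorname{Var}T\le\E T$. By Chebyshev's inequality,
$T>\E T/2>(2C_qt)^q$ with probability at least $1/2$. On this event, cotype
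gives $\E_\epsilon\|\sum_l\epsilon_lZ_l\|>2t$. Since $\mu$ is symmetric,
\[
\bbP(\|S_k\|>t)\ge p_*/2=6\varepsilon .
\]
On the other hand, the test function $\min\{1,(r+1-\|z\|)_+\}$ shows that
$\bbP(\|U+S_k\|\ge r+1)\le\varepsilon+k\delta$. Hence
$\bbP(\|S_k\|>t)\le2\varepsilon+k\delta$. It follows that
$k\delta\ge4\varepsilon$. As $k\le(B+1)/\bar w$, \eqref{eq:gap} holds with
$c=4\varepsilon/(B+1)$.

\emph{Step 2.} The convex set $\sF$ is compact under pointwise convergence, and
it is metrizable because $\sB$ is separable. Each map $f\mapsto\sA f(z)$ is
continuous by dominated convergence. For $z_1,\dots,z_N\in\sB$, the set
\[
\big\{\big(\sA f(0)-\sA f(z_l)-cw(z_l)\big)_{l\le N}:f\in\sF\big\}
\]
is therefore compact and convex. It meets $[0,\infty)^N$, since otherwise
strict separation would give a probability vector contradicting
\eqref{eq:gap}. By the finite intersection property, a single $f\in\sF$
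satisfies $\sA f(z)\le\sA f(0)-cw(z)$ for all $z$.

Take $F=(1+\sA f)/2$. Then $F(z)/F(0)\le1-cw(z)/2$, which gives the upper bound
with $c_1=c/2$. Since $F\ge1/2$ and $F$ is $\frac12$-Lipschitz, $\log F$ is
$1$-Lipschitz. This gives the lower bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:L1}]
Choose a linear map $\iota:\sB\to L^1[0,1]$ and a constant $a$ with
$4\|z\|/a\le\|\iota z\|_1\le\|z\|$. On an auxiliary probability space, with
expectation $\E'$, let $\xi(z)$ be the integral of $\iota z$ against a standard
symmetric Cauchy process. Then $\xi$ is a linear map from $\sB$ into random
variables, it is continuous in probability, and
$\E'e^{i\xi(z)}=e^{-\|\iota z\|_1}$.

For any linear map $\Xi$ that is continuous in probability, put
$S(\Xi)=\{\sum_j\Xi(e_j)^2\}^{1/2}\in[0,\infty]$. If $Z$ is a bounded random
variable, then $H(z)=\E'\{Ze^{i\Xi(z)}\}$ is bounded and continuous, and
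\begin{equation}\label{eq:mult}
\sA H(z)=\E'\{Ze^{i\Xi(z)}e^{-S(\Xi)^2/2}\}.
\end{equation}
For a partial sum of \eqref{eq:series}, this follows from linearity and
Fubini's theorem. The general case follows by dominated convergence. Taking
$Z=1$, $z=0$ and $\Xi=t\xi$ gives
$\E'e^{-t^2S(\xi)^2/2}=\E e^{-t\|\iota U\|_1}\to1$ as $t\downarrow0$. Hence
$S(\xi)<\infty$ almost surely.

Choose $R$ so that $S(\xi)>R$ has probability at most $e^{-4}$, and set
\[
F(z)=\E'\big[e^{i\xi(z)}\mathbf 1\{S(\xi)\le R\}\big].
\]
This function is real by symmetry, and $|F(z)-e^{-\|\iota z\|_1}|\le e^{-4}$.
The stated bounds on $F$ follow. Finally, let $\xi_1,\dots,\xi_k$ be
independent copies of $\xi$, put $\Xi=(\xi_1+\dots+\xi_k)/h$, and define
\[
L(z)=\E'\Big[\cos\{\Xi(z)\}\,e^{S(\Xi)^2/2}
\prod_{l\le k}\mathbf 1\{S(\xi_l)\le R\}\Big].
\]
Where the product is nonzero, $S(\Xi)\le kR/h$, which bounds $L$. By
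\eqref{eq:mult} and independence, $\sA L=F(\cdot/h)^k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:heat}]
For $\operatorname{Re}t>0$, let $\phi_t(y)=(2\pi t)^{-1/2}e^{-y^2/(2t)}$. The
map $t\mapsto\phi_t$ is analytic into $L^1(\bbR)$, and
$\|\phi_t\|_1=(|t|/\operatorname{Re}t)^{1/2}$. For $\operatorname{Re}\zeta>0$,
put
\[
K_\zeta(z)=\int_{\bbR^d}\E f\Big(z+\sum_{j\le d}y_je_j+\sum_{j>d}g_je_j\Big)
\prod_{j\le d}\phi_{\tau_j^2+\zeta}(y_j)\,dy .
\]
Then $\zeta\mapsto K_\zeta$ is analytic into $\ell^\infty(\sB)$, with
$K_{\tau^2}=K$ and $\|K_\zeta\|_\infty\le\prod_j|1+\zeta/\tau_j^2|^{1/2}$. For
real $\zeta\ge1$ all the variances are at least one, so $K_\zeta\in\sE_1$.
Apply \eqref{eq:three} at $s=\tau^2$ to
$\Psi(\zeta)=\Lambda(K_\zeta)\prod_j(1+\zeta/\tau_j^2)^{-1/2}$, and use
$1+y\le e^y$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:cotype}]
For (i), let $j$ be the largest integer with $8(5Q)^j\le\log n$, and put
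\[
k=2^j,\qquad s=2^{1/Q}-1,\qquad v=(1+s)^j=k^{1/Q},\qquad
\kappa=k^{\gamma/(1+\gamma)}.
\]
Then $k\asymp(\log n)^{1/\log_2(5Q)}$, $\kappa=o(k)$ and $k\le\log n$. Also
$(\log2)/Q\le s\le1$, so that $\pi/s\le5Q$.

Take $F$ from Proposition~\ref{prop:peak} and let
$K(z)=\{F(z/\sqrt v)/F(0)\}^k$. Since $F(\cdot/\sqrt v)\in\sE_v$,
Proposition~\ref{prop:power} shows that $K$ is $(2^k,(2s/\pi)^j)$-stable.
Lemma~\ref{lem:dual} with $\eta=e^{-k}$ gives a weight $L$ with
\[
\|\sA L-K\|_\infty\le2e^{-k},\qquad
\log\|L\|_\infty\le2k\Big(\frac{\pi}{2s}\Big)^j\le2(5Q)^j\le\tfrac14\log n .
\]
By \ref{c:ball} at $r=k^{-1/(1+\gamma)}$ and the lower bound on $F$,
\[
D\ge\exp(-kr-c_0r^{-\gamma})=e^{-(1+c_0)\kappa}.
\]
Let $h=C_1k^{-1/(2Q)}$, where $c_1C_1^q=2+c_0$. For large $n$ we have
$h/\sqrt v=C_1k^{-1/Q}\le1$. The upper bound on $F$ then gives
\[
\sup_{\|z\|>h}K(z)\le\exp(-c_1C_1^qk^{1-q/Q})=e^{-(2+c_0)\kappa}.
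\]
For large $n$, each of the three terms in braces in Lemma~\ref{lem:risk} is
therefore at most $e^{-\kappa}D$. Since $e^{-\kappa}=o(h)$, we obtain
$\Rw\le Ch^\alpha$, which is (i).

For the first claim of (iii), fix $h\in(0,1]$ and put
$\eta=he^{-\psi(h)}<1/2$. In Proposition~\ref{prop:heat}, choose $d$ large and
then $\tau_1=\dots=\tau_d=\tau$ small, so that $\bbP(\|V\|>h)\le\eta$. Let $f$
be the indicator of $\{\|z\|\le2h\}$. Then $D\ge e^{-\psi(h)}/2$, and
$K(z)\le\eta$ for $\|z\|>3h$. Lemma~\ref{lem:dual} gives a bounded weight that
does not depend on $n$. By Lemma~\ref{lem:risk},
$\limsup_n\Rw\le2L_m(3h)^\alpha+48Mh$. Let $h\downarrow0$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:exact}]
Let $h=C_2h_n$, where $C_2\ge1$ is fixed below, and put
$u=\psi(h)+\log(1/h)$. Until $C_2$ is fixed, no constant depends on it. For
large $n$,
\[
3\le u\le C\psi(h)\le C\psi(h_n),\qquad u/h\le C\sqrt{\log n}/C_2,\qquad
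u=o(\log n).
\]
We shall find $K\ge0$ and $L$ such that, throughout $\mathcal P$,
\begin{equation}\label{eq:goal}
\begin{gathered}
D\ge e^{-Cu},\qquad\log\|L\|_\infty\le Cu^2/h^2,\\
\sup_{\|z\|>Ch}K(z)+\|\sA L-K\|_\infty\le ChD .
\end{gathered}
\end{equation}
For $C_2$ large enough, this gives $\|L\|_\infty\le n^{1/4}$ and
$\|L\|_\infty/(\sqrt nD)\le n^{-1/4+o(1)}=o(h_n)$. Lemma~\ref{lem:risk} then
yields $\Rw=O(h_n^\alpha)$.

In case (a), take an even $k\in[u,u+2]$, and take $K=F(\cdot/h)^k$ and $L$ from
Proposition~\ref{prop:L1}. Then $D\ge e^{-2k-\psi(h)}$. For $\|z\|\ge ah$ we
have $K(z)\le e^{-3k}\le hD$. This proves \eqref{eq:goal}.

In case (b), apply Proposition~\ref{prop:heat} with
\[
\tau=h/\sqrt u,\qquad d=\lfloor\tau^{-1/b}\rfloor,\qquad\tau_j=\tau j^b.
\]
The coefficient of $g_je_j$ in $V$ is at most $\sqrt2\tau j^b$ for every
$j\ge1$. Put $\widetilde U=\sum_jj^bg_je_j$. Then $\sqrt2\tau\widetilde U$ has
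the law of $V$ plus an independent Gaussian element. Anderson's inequality and
Fernique's theorem \citep[Section~2.8]{Bog1998} give
\[
\bbP(\|V\|>t)\le\bbP(\sqrt2\tau\|\widetilde U\|>t)\le Ce^{-ct^2/\tau^2}.
\]
Hence $\bbP(\|V\|>C_3h)\le e^{-u}$ for some constant $C_3$. Let $f$ be the
indicator of $\{\|z\|\le(C_3+1)h\}$. Then $D\ge e^{-\psi(h)}/2$, and
$K(z)\le e^{-u}\le2hD$ for $\|z\|>(2C_3+1)h$.

Next, $\log C_0=\frac12\sum_{j\le d}j^{-2b}$. This is bounded if $b>1/2$, and
it is at most $C(u/h^2)^{1/(2b)-1}$ if $b<1/2$. By hypothesis, it is at most
$Cu$ in both cases. Lemma~\ref{lem:dual} with $\eta=e^{-u}$ gives a weight with
residual at most $4hD$ and $\log\|L\|_\infty\le Cu/\tau^2=Cu^2/h^2$. This
proves \eqref{eq:goal}.
\end{proof}

All the lower bounds use the following form of Le Cam's two-point argument.
Suppose that $U=\sigma\sum_{j\le d}g_jv_j+U'$, where the $v_j$ are linearly
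independent and $U'$ is independent of $g=(g_1,\dots,g_d)$. Identify $\bbR^d$
with the span of the $v_j$, and let $\varphi$ be the $N(0,\sigma^2I_d)$
density. Let $\mu$ be a discrete law on $\bbR^d$ that has an atom at $0$ and
satisfies \ref{c:ball}. Let $m_0$ be a function on its atoms with $|m_0|\le M$
and $|m_0(z)-m_0(z')|\le L_m\|z-z'\|^\alpha$. Then
\begin{equation}\label{eq:lecam}
R_n\ge|m_0(0)|\,\big\{1-n\|(m_0\mu)*\varphi\|_1/M\big\}.
\end{equation}
To see this, extend $m_0$ to $\sB$ as
$[\inf_{z'}\{m_0(z')+L_m\|z-z'\|^\alpha\}]_M$, where $z'$ runs over the atoms.
Consider the two models in $\mathcal P$ with $X\sim\mu$, $Y\in\{-M,M\}$ and
$m=\pm m_0$. The two laws of $(Y,X+\sigma g)$ are at total variation distance
$\|(m_0\mu)*\varphi\|_1/M$. Adding $U'$ does not increase this distance, and
taking $n$ copies multiplies it by at most $n$. The two values of $m(0)$ differ
by $2|m_0(0)|$, which gives \eqref{eq:lecam}. Below, $c_*=\min(L_m,M)/2$, and
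$\|\lambda\|$ is the total variation norm of a signed measure $\lambda$.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:exact}]
By \eqref{eq:series}, we can apply \eqref{eq:lecam} with $d=1$, $\|v_1\|=1$ and
some $\sigma>0$. Let $h=c_2h_n$, where $c_2\in(0,1]$ is fixed below, and put
\[
J=\lfloor\psi(h)/10\rfloor,\qquad\Delta=h/J,\qquad p_0=e^{-\psi(h)}.
\]
For large $n$ we have $J\ge1$ and, by \eqref{eq:hn},
$1/\Delta\ge\sqrt{\log n}/(20c_2)$.

We first build a signed measure with an isolated atom at zero and no low
frequencies. Let
\[
p(t)=\Big(\frac{\sin\{t/(2J+2)\}}{t/(2J+2)}\Big)^{2J+2}
\prod_{j=1}^J\Big(1-\frac{t^2}{j^2}\Big),\qquad
\lambda=\sum_{l\in\mathbb Z}(-1)^lp(l)\,\delta_{l\Delta}.
\]
Then $p(0)=1$, and $p(l)=0$ for $1\le|l|\le J$. Using $J!\ge(J/e)^J$, we get
$|p(t)|\le16J^2(4e)^{2J}t^{-2}$ for $|t|>J$. Hence
\begin{equation}\label{eq:mass}
J\sum_{|l|>J}|p(l)|\le32J^2(4e)^{2J}\le e^{9J}.
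\end{equation}
The function $p$ is integrable and entire of exponential type one, so its
Fourier transform vanishes outside $[-1,1]$. By Poisson summation and
$\pi-2>1$, the Fourier transform of $\lambda$ vanishes on
$[-2/\Delta,2/\Delta]$.

Fix a smooth $\chi$ that equals one on $[-1,1]$ and is supported in $[-2,2]$.
Define $\varphi_0$ by $\widehat\varphi_0=\widehat\varphi\,\chi(\Delta\,\cdot)$,
so that $\lambda*\varphi_0=0$. The inequality
$\|f\|_1\le C(\|\widehat f\|_2+\|\widehat f\,'\|_2)$ gives
\[
\|\lambda*\varphi\|_1\le\|\lambda\|\,\|\varphi-\varphi_0\|_1
\le C\|\lambda\|e^{-\sigma^2/(4\Delta^2)}\le\frac{\|\lambda\|}{2n}
\]
for large $n$, provided that $c_2$ is small enough.

Let $\mu$ put mass $p_0$ at $0$, mass $Jp_0|p(l)|$ at $l\Delta$ for $|l|>J$,
and the remaining mass at $J\Delta=h$. By \eqref{eq:mass}, the remaining mass
is at least $1-e^{-10J}-e^{-J}\ge1/2$, and $p_0\|\lambda\|\le1$.
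Condition~\ref{c:ball} holds for $r<h$ because of the atom at $0$, and for
$r\ge h$ because $1/2\ge e^{-3}$. With $\beta=c_*h^\alpha$, put
\[
m_0(0)=\beta,\qquad m_0(h)=0,\qquad
m_0(l\Delta)=(-1)^l\operatorname{sign}\{p(l)\}\,\beta/J\quad(|l|>J).
\]
The origin is at distance at least $h$ from the other atoms. The latter are
$\Delta$-separated, and $2\beta/J\le L_m\Delta^\alpha$. Thus $m_0$ is
admissible. Since $m_0\mu=\beta p_0\lambda$, \eqref{eq:lecam} gives
$R_n\ge\beta/2$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:cotype}]
Put $q=q_\sB\in[2,\infty]$. In both (ii) and (iii), $\sB$ is
infinite-dimensional. The theorem of \citet{MP1976} then provides, for every
$d$, vectors $v_1,\dots,v_d\in\sB$ with
\begin{equation}\label{eq:MP}
\|y\|_{\ell_q}\le\Big\|\sum_jy_jv_j\Big\|\le2\|y\|_{\ell_q},
\qquad y\in\bbR^d.
\end{equation}

\emph{Step 1: one block.} Suppose that $U=\sigma\sum_{j\le d}g_jv_j+U'$ as in
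\eqref{eq:lecam}, with vectors satisfying \eqref{eq:MP}. Let $J\ge2$ be an
integer, and let $t>0$ satisfy $\sigma t\le1$ and $d\ge e^{t^2+2}J^3$. We claim
that
\begin{equation}\label{eq:block}
R_n\ge c_*(\sigma t)^\alpha/2\qquad\text{whenever }n\le e^{J/2}/2 .
\end{equation}
This is a Gaussian analogue of the $\exp(cd^{1/3})$ lower bound for noisy
population recovery \citep{PSW2017,DOS2017}. We use a variant of the dual
polynomial of \citet{Spalek2008}, namely
\[
\lambda=\sum_{l=-J}^J(-1)^l\frac{\binom{2J}{J+l}}{\binom{2J}{J}}\,
\frac{\delta_{l^2}-\delta_2}{2-l^2}.
\]
This measure is supported in $\{0,\dots,J^2\}$, it has $\lambda(\{0\})=1/2$,
and $\|\lambda\|\le2\sum_{l\in\mathbb Z}|2-l^2|^{-1}\le9$. If $p$ is a
polynomial of degree at most $J$, then $\{p(l^2)-p(2)\}/(2-l^2)$ is a
polynomial in $l$ of degree less than $2J$. Its finite difference of order $2J$
vanishes, so $\int p\,d\lambda=0$.

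For $I\subseteq\{1,\dots,d\}$, put
$\omega_I=\lambda(\{|I|\})/\{\binom d{|I|}\|\lambda\|\}$. Let $\mu$ put mass
$|\omega_I|$ at $\sigma t\sum_{j\in I}v_j$, and let $m_0$ equal
$\beta\operatorname{sign}\omega_I$ there, where $\beta=c_*(\sigma t)^\alpha$.
The atom at zero has mass at least $1/18>e^{-3}$, so \ref{c:ball} holds. The
atoms are $\sigma t$-separated by \eqref{eq:MP}, so $m_0$ is admissible.

The likelihood ratios $H_I=\exp(t\sum_{j\in I}g_j-t^2|I|/2)$ satisfy
\[
\E H_IH_{I'}=e^{t^2|I\cap I'|}=\sum_{S\subseteq I\cap I'}(e^{t^2}-1)^{|S|}.
\]
By the Cauchy--Schwarz inequality,
\[
\beta^{-2}\|(m_0\mu)*\varphi\|_1^2\le\E\Big(\sum_I\omega_IH_I\Big)^2
=\sum_S(e^{t^2}-1)^{|S|}\Big(\sum_{I\supseteq S}\omega_I\Big)^2 .
\]
For $|S|=l$, the inner sum is
\[
\frac1{\|\lambda\|}\int\frac{N(N-1)\cdots(N-l+1)}{d(d-1)\cdots(d-l+1)}
\,\lambda(dN).
\]
It vanishes for $l\le J$, and its absolute value is always at most
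$(J^2/d)^l$. Using $\binom dl\le(ed/l)^l$, we bound the sum over $S$ by
\[
\sum_{l>J}\Big(\frac{e^{t^2+1}J^4}{ld}\Big)^l\le\sum_{l>J}e^{-l}\le e^{-J}.
\]
Now \eqref{eq:lecam} gives \eqref{eq:block}.

\emph{Step 2: a single error law.} Let
$U=\sum_{k\ge1}\sigma_k\sum_{j\le d_k}g_{kj}v_{kj}$, where the $g_{kj}$ are
independent standard normal variables and each block $(v_{kj})_j$ satisfies
\eqref{eq:MP}. In both cases below the expected norms of the blocks are
summable, so $U$ is a centered Gaussian element of $\sB$.

If $q<\infty$, take
\[
J_k=2^k,\qquad t_k=1,\qquad d_k=\lceil e^3J_k^3\rceil,\qquad
\sigma_k=k^{-2}d_k^{-1/q}.
\]
Block $k$ has expected norm at most $Ck^{-2}$. Apply \eqref{eq:block} to the
first block with $2^k\ge2\log(2n)$. For this block,
$\sigma_k\ge c(\log n)^{-3/q}(\log\log n)^{-2}$, which proves (ii).

If $q=\infty$, choose integers $N_1<N_2<\cdots$ such that
$a_n\le c_*2^{-(k+1)\alpha}/2$ for all $n>N_k$. Choose integers $J_k\ge2$ with
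$e^{J_k/2}\ge2N_k$, and take
\[
t_k^2=3\log J_k,\qquad d_k=\lceil e^2J_k^6\rceil,\qquad\sigma_k=2^{-k}/t_k .
\]
Block $k$ has expected norm at most $2\sigma_k\sqrt{2\log(2d_k)}\le C2^{-k}$.
For $N_k<n\le N_{k+1}$, applying \eqref{eq:block} to block $k+1$ gives
$R_n\ge c_*2^{-(k+1)\alpha}/2\ge a_n$. This completes (iii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:general}]
Let $P$ be the law of $(Y,X)$. For a law $\nu$ on $\bbR\times\sB$, let $\nu^U$
be its convolution with the law of $(0,U)$. We use the metric $d_{\rm BL}$ on
such laws, which metrizes weak convergence. If $\nu_l^U\to P^U$, then $(\nu_l)$
is tight, because $(\nu_l^U)$ and $P_U$ are tight. Every limit point $\nu$
satisfies $\nu^U=P^U$, and dividing characteristic functionals gives $\nu=P$.
Hence $\nu_l\to P$.

Let $P_n'$ and $P_n''$ be the empirical laws of the first $\lfloor n/2\rfloor$
odd-indexed and even-indexed observations, respectively. Put
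$\varepsilon_n=d_{\rm BL}(P_n',P_n'')+n^{-1/3}$. Almost surely, both empirical
laws converge weakly to $P^U$, so $\varepsilon_n\to0$. Jensen's inequality
gives $\E d_{\rm BL}(P_n',P^U)\le\E d_{\rm BL}(P_n',P_n'')$. By the bounded
differences inequality and the Borel--Cantelli lemma, almost surely
$d_{\rm BL}(P_n',P^U)<\varepsilon_n$ for all large $n$.

Fix a dense sequence of laws, and let $\mathcal C_n$ consist of its members
$\nu$ with $d_{\rm BL}(\nu^U,P_n')<\varepsilon_n$. By the preceding two
paragraphs, almost surely $P$ is eventually in the closure of $\mathcal C_n$,
and $\sup_{\nu\in\mathcal C_n}d_{\rm BL}(\nu,P)\to0$.

For $k\ge1$, put $K_k(z)=(1-k\|z\|)_+$, $D_k(\nu)=\int K_k(z)\,d\nu(y,z)$, and
\[
T_k(\nu)=\frac1{D_k(\nu)}\int[y]_{k/D_k(\nu)}\,K_k(z)\,d\nu(y,z),
\]
with $T_k(\nu)=0$ if $D_k(\nu)=0$. Since $D_k(P)>0$, each $T_k$ is continuous
at $P$. Moreover,
\[
|T_k(P)-m(0)|\le\frac{\E Y^2}{k}+\sup_{\|z\|\le1/k}|m(z)-m(0)|
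\longrightarrow0 .
\]
Let $k_n$ be the largest $k\le n$ for which $T_k(\mathcal C_n)$ has diameter at
most $1/k$. Estimate $m(0)$ by the value of $T_{k_n}$ at the first member of
$\mathcal C_n$, and by zero if this is undefined. The estimator is measurable,
since only countably many laws are involved. Almost surely $k_n\to\infty$, and
for large $n$ the estimator is within $1/k_n$ of $T_{k_n}(P)$. It therefore
converges to $m(0)$.
\end{proof}

\end{document}
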